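\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rema}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rw}{\overline{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Functional structural equation models:\\ when linear and causal predictors are worst-risk optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-risk minimization protects a predictor against all shifts that are at most $\gamma$ times as strong as an observed one. For functional structural equation models it has been developed for linear predictors. We determine when this restriction is harmless, and when strong shifts make the causal predictor optimal. Our main result is a dichotomy that depends only on the second moments of the two observed environments. If a multiple of the shift covariance dominates the noise covariance of the covariates, then for every noise law no measurable predictor improves on linear ones by more than $o(1/\gamma)$. Otherwise, for a generic noise law with the same moments, the noise can be recovered exactly from the shifted covariate curves, at every $\gamma$. In all cases the minimax risk converges to the risk of the best invariant predictor. Identification of the causal operator, its asymptotic optimality among linear predictors, and its optimality among all predictors turn out to be three different properties, and we characterize each. Finally, we give an explicitly tuned estimator that attains the minimax risk under $2+\delta$ moments, and show that no estimator does so under two moments.
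\end{abstract}

\section{Introduction}

A prediction rule is often fitted under one set of conditions and used under another. Associations that come from hidden confounders, or from effects of the target, may then weaken or reverse, and the training risk says little about future performance. One response is to specify a set of plausible future environments and to minimize the largest risk over that set.

Causal models supply such sets. A central theme of this literature is that robust prediction becomes causal prediction when the shifts are strong (Peters et al., 2016; B\"uhlmann, 2020). Rojas-Carulla et al.\ (2018) and Christiansen et al.\ (2022) give conditions under which the causal function is minimax, and Gnecco et al.\ (2023) and K\"uhne et al.\ (2026) prove worst-case optimality of certain invariant nonlinear predictors. For shifts of bounded strength, \emph{anchor regression} (Rothenh\"ausler et al., 2021) and \emph{causal regularization} (Kania and Wit, 2022; Berarducci et al., 2026) compute the optimal linear predictor. The causal regularization path ends at the \emph{causal Dantzig} (Rothenh\"ausler et al., 2019), and hence at the causal parameter when that is identified. These results concern finitely many scalar covariates.

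Kennerberg and Wit (2025) carried causal regularization over to structural equation models (SEMs) whose variables are curves. They expressed the worst risk of a regression kernel through its risks in two observed environments, and studied the minimizing kernel. Two questions remain. Can a nonlinear function of the curves have a smaller worst risk? And does the optimal predictor become causal as the shift strength $\gamma$ grows?

The usual argument for linearity, that a Gaussian law is least favourable, is unavailable, because the adversary chooses only the shift and not the noise. For a scalar signal, Akyol et al.\ (2013) show that linear estimation is minimax when a suitable power of the signal's characteristic function is again a characteristic function, and leave the exact solution open otherwise. Expansions of the Bayes risk under strong Gaussian perturbations are also known for scalars with higher moments (Guo et al., 2011). They cannot carry over to curves: a Gaussian shift, however strong, may leave features of the noise, such as its jumps, exactly visible.

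This paper answers both questions for arbitrary square-integrable noise. Section~\ref{sec:model} sets up the model. Section~\ref{sec:dich} contains the main result, the worst-risk dichotomy. Under a domination condition on the observed second moments, we obtain a three-term expansion of the minimax risk over all predictors. It does not depend on the noise law and is attained by kernels. Without domination, a generic noise can be decoded exactly. The main new ingredient is a nearly least favourable shift, built from copies of the noise that share a random tilt. In Section~\ref{sec:limit} we prove that the limit $\gamma\to\infty$ always yields invariant prediction, and we determine when it yields causal prediction. This can fail for textbook processes, even though the shift moves every direction and identifies the causal operator. Section~\ref{sec:est} treats estimation. The proofs, with credit for the classical devices they use, are in the supplementary material at the end.

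\section{Functional structural equation models}\label{sec:model}

The target takes values in $\Y=L^2([T_1,T_2])$ and the covariates in $\X=L^2([T_1,T_2])^p$, and $\HH=\Y\times\X$. Outside the examples, we only use that these are separable real Hilbert spaces. We fix an ON-basis $\{\phi_k\}$ of $\Y$. For a random element $Z$ we write $\|Z\|_2=(\E\|Z\|^2)^{1/2}$ and $M_Z=\E[Z\otimes Z]$. The order $\preceq$ is that of quadratic forms. For a positive trace-class operator $M$, let
\[
\|h\|_M^2=\sup_v\{2\ip hv-\ip v{Mv}\},\qquad H_M=\{h:\|h\|_M<\infty\}=\mathsf{Range}(M^{1/2}).
\]
This is the reproducing kernel, or Cameron--Martin, space of $M$. We have $H_M\subseteq H_{M'}$ if and only if $M\preceq cM'$ for some $c<\infty$ (Douglas, 1966). By the sum theorem of Aronszajn (1950),
\begin{equation}\label{aron}
\|h\|_{M+M'}^2=\inf\{\|h-h'\|_M^2+\|h'\|_{M'}^2:h'\in H_{M'}\}.
\end{equation}

\subsection{Structural systems and their reduced form}

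We use the model of Kennerberg and Wit (2025). The operator $\mathcal T$ is linear and possibly unbounded, and $\mathcal S=(I-\mathcal T)^{-1}$ extends to a bounded operator on $\HH$. The noise $\epsilon$ is centred and square integrable. A square-integrable shift $A'$, independent of $\epsilon$, defines the environment
\[
(Y,X)=\mathcal T(Y,X)+A'+\epsilon,\qquad\text{understood as}\qquad (Y,X)=\mathcal S(A'+\epsilon).
\]
We observe $Z^O=(Y^O,X^O)$, for which $A'=0$, and $Z^A=(Y^A,X^A)$, for which $A'=A$. A future shift of strength $\gamma$ may have any law with $M_{A'}\preceq\gamma M_A$. Hidden confounding, feedback and shifts of the target are all allowed.

Put $\xi=\mathcal S\epsilon=(\xi_Y,\eta)$ and $a=\mathcal SA=(a_Y,a_X)$, and let
\[
\Gamma=M_\xi=M_{Z^O},\qquad \Delta=M_a=M_{Z^A}-M_{Z^O},\qquad \Sigma=M_\eta,\qquad K=M_{a_X}.
\]
Thus $\Sigma$ and $K$ are the covariate blocks of $\Gamma$ and $\Delta$, and all four operators are determined by the observed environments.

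\begin{lemma}\label{lift}
Let $S$ be a bounded operator and $M$ a positive trace-class operator. Then $M_\alpha\preceq SMS^*$ if and only if $\alpha=SA'$ a.s.\ for some $A'$ with $M_{A'}\preceq M$. One can take $A'$ to be an $L^2$-limit of linear functions of $\alpha$.
\end{lemma}

By the lemma, the future environments of strength $\gamma$ are exactly
\[
(Y^\alpha,X^\alpha)=\xi+\alpha,\qquad \alpha\in\C^\gamma=\{\alpha\text{ independent of }\xi:\ M_\alpha\preceq\gamma\Delta\}.
\]
We call $\alpha$ \emph{admissible} if it lies in $\C^\gamma$ for some finite $\gamma$. Let $\mathcal N(\Gamma)$ be the set of centred laws on $\HH$ with second moment $\Gamma$. It is a complete metric space under the quadratic Wasserstein distance $d_W$. Again by the lemma, each of its elements is the law of $\mathcal S\epsilon'$ for some centred noise $\epsilon'$. We may therefore call $\xi$ the noise and work with the reduced form throughout.

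\subsection{Worst risk of a general predictor}

A \emph{predictor} is a Borel map $f:\X\to\Y$. A \emph{kernel} is a Hilbert--Schmidt operator $\beta:\X\to\Y$, that is, an element of $L^2([T_1,T_2]^2)^p$. Define
\[
R_\alpha(f)=\E\|Y^\alpha-f(X^\alpha)\|^2,\qquad \Rw_\gamma(f)=\sup_{\alpha\in\C^\gamma}R_\alpha(f),
\]
\[
V(\gamma)=\inf_{\text{predictors }f}\Rw_\gamma(f),\qquad L(\gamma)=\inf_{\text{kernels }\beta}\Rw_\gamma(\beta).
\]
Both $V$ and $L$ are nondecreasing, and we denote their limits by $V(\infty)$ and $L(\infty)$. Let $R_O$ and $R_A$ be the two observed risks, and $R_\Delta=R_A-R_O$. With $D_\beta(y,x)=y-\beta x$ we have $R_\alpha(\beta)=\tr D_\beta(\Gamma+M_\alpha)D_\beta^*$. This gives the decomposition of Kennerberg and Wit (2025, Theorem 3.7),
\begin{equation}\label{KW}
\Rw_\gamma(\beta)=R_O(\beta)+\gamma R_\Delta(\beta).
\end{equation}
Hence $L$ depends only on $(\Gamma,\Delta)$, whereas $V$ depends on the whole noise law. We put $s=\inf_\beta R_\Delta(\beta)$.

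\subsection{Example: a functional system with jumps}\label{sec:ex}

On $[0,1]$, let $W$ be a Brownian motion and $N$ an independent Poisson process of rate one. For a kernel $B_0$ and a covariate shift $\chi$, consider
\[
X_t=W_t+N_t-t+\chi_t,\qquad Y_t=(B_0X)_t+N_1-1.
\]
The shocks counted by $N$ confound $X$ and $Y$. The causal predictor $B_0$ has risk $1$ in every environment. We will compare two observed shifts: a \emph{rough} one, Brownian motion, and a \emph{smooth} one, integrated Brownian motion. Both have an injective covariance operator, so both identify $B_0$.

\section{Functional worst-risk dichotomy}\label{sec:dich}

Let $b(\alpha)=\E\|Y^\alpha-\E[Y^\alpha\mid X^\alpha]\|^2$ be the Bayes risk of an environment. We first record that the prediction game has a value, although its environments may be mutually singular.

\begin{prop}\label{minimax}
For every $\gamma\ge0$,
\[
V(\gamma)=\max_{\alpha\in\C^\gamma}b(\alpha)=\inf\{\Rw_\gamma(\beta+g):\ \beta\text{ a kernel},\ g\text{ bounded and Lipschitz}\}.
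\]
If $\xi$ is Gaussian, then $V(\gamma)=L(\gamma)$.
\end{prop}

\begin{defin}{\bf Domination.}
The observed shift dominates the noise if $\Sigma\preceq cK$ for some $c\in(0,\infty)$.
\end{defin}

Equivalently, $H_\Sigma\subseteq H_K$, or $M_{X^A}\succeq(1+1/c)M_{X^O}$. For finitely many scalar covariates, domination holds as soon as $K$ is nonsingular. For curves it asks, roughly, that the shift be at least as rough as the noise.

Let $(\kappa_j,\psi_j)$ be the eigenpairs of $K$ with $\kappa_j>0$. The regression of $a_Y$ on $a_X$ is the possibly unbounded map
\begin{equation}\label{B}
B\chi=\sum_j\kappa_j^{-1}\ip\chi{\psi_j}\,\E[\ip{a_X}{\psi_j}a_Y].
\end{equation}
It is the functional causal Dantzig. The series converges in $L^2$ whenever $M_\chi$ is bounded by a multiple of $K$. Under domination we can thus define
\[
U=\xi_Y-B\eta,\qquad C_k=\E[\ip U{\phi_k}\eta],\qquad J=\sum_k\|C_k\|_K^2\le c\,\E\|U\|^2.
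\]
The numbers $s$, $\E\|U\|^2$ and $J$ depend only on $(\Gamma,\Delta)$. The main result of the paper is the following.

\begin{thm}\label{main}{\bf Worst-Risk Dichotomy.}
Fix the second moments $\Gamma$ and $\Delta$.
\begin{itemize}
\item[1)] Suppose that $\Sigma\preceq cK$. Then, for every noise law in $\mathcal N(\Gamma)$ and every $\gamma>0$,
\begin{equation}\label{finite}
\gamma s+\E\|U\|^2-\frac{\E\|U\|^2}{1+\lfloor\gamma/c\rfloor}\le V(\gamma)\le L(\gamma)\le\gamma s+\E\|U\|^2-\frac J{\gamma+c}.
\end{equation}
Moreover, as $\gamma\to\infty$,
\begin{equation}\label{expansion}
V(\gamma)=\gamma s+\E\|U\|^2-\frac J\gamma+o(1/\gamma),\qquad L(\gamma)-V(\gamma)=o(1/\gamma).
\end{equation}
\item[2)] Suppose that the shift does not dominate the noise. Then, for every noise law in a dense $G_\delta$ subset of $\mathcal N(\Gamma)$, there is a Borel map $\Psi:\X\to\HH$ such that
\[
\Psi(X^\alpha)=\xi\quad\text{a.s., for every admissible }\alpha.
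\]
For these laws, $V(\gamma)=\gamma s$ and $L(\gamma)-V(\gamma)\ge L(0)$ for all $\gamma\ge0$.
\end{itemize}
\end{thm}

In part 1), $\gamma s+\E\|U\|^2$ is the worst risk of $B$, and $J/\gamma$ is what a kernel gains over $B$ by exploiting confounding. No nonlinear predictor increases this gain to first order, however the confounding is encoded in the curves. In part 2), the noise contributes nothing to the minimax risk. Since $L(0)$ is the least-squares risk in the observational environment, we obtain the following.

\begin{corollary}
Suppose that $L(0)>0$. Then $L(\gamma)-V(\gamma)\to0$ for every noise law in $\mathcal N(\Gamma)$ if and only if the shift dominates the noise.
\end{corollary}

\begin{rema}\label{sharp}
The remainder in \eqref{expansion} cannot be improved. For any sequence $\gamma_k\to\infty$, however fast, there is a system with $\Sigma=K$ in which $(1+\gamma_k)\{L(\gamma_k)-V(\gamma_k)\}\ge4^{-k}/81$ for all $k$.
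\end{rema}

\section{Worst-risk minimization under unbounded shifts}\label{sec:limit}

We now study the limit $\gamma\to\infty$ without assuming domination. Section~\ref{sec:inv} describes it for every noise law, and Section~\ref{sec:causal} compares it with the causal predictor.

\subsection{The limit is an invariant predictor}\label{sec:inv}

\begin{defin}{\bf Invariant predictors.}
A predictor $f$ is invariant if $Y^\alpha-f(X^\alpha)=\xi_Y-f(\eta)$ a.s.\ for every admissible $\alpha$.
\end{defin}

This is a pathwise requirement, stronger than invariance of the law of the residual.

\begin{thm}\label{inv}
In every functional SEM,
\[
V(\infty)=\min\{R_O(f):f\text{ invariant}\},
\]
where $\min\emptyset=\infty$. In particular, if $V(\infty)<\infty$, a single predictor has risk exactly $V(\infty)$ under every admissible shift.
\end{thm}

This is a theorem of Hunt--Stein type (see Kiefer, 1957), for a family of translations that has no Haar measure. For scalar covariates shifted along a subspace, the invariant features are functions of the unshifted linear combinations, as in Gnecco et al.\ (2023). For curves, there can be invariant features even when every linear combination is shifted.

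\subsection{When the limit is causal}\label{sec:causal}

In this section the shift does not enter the equation of the target. That is, $a_Y=B_0a_X$ for a bounded operator $B_0$, the causal operator. With $U=\xi_Y-B_0\eta$, the future environments are
\begin{equation}\label{causalmodel}
Y=B_0X+U,\qquad X=\eta+\chi,\qquad M_\chi\preceq\gamma K.
\end{equation}
The variables $U$ and $\eta$ may be dependent, through confounding or because some covariates are effects of $Y$. The causal predictor has risk $\E\|U\|^2$ in all these environments. We fix $B_0$, $\Sigma$ and $K$. ``Every noise law'' means every centred square-integrable law of $(U,\eta)$ with $M_\eta=\Sigma$. As before, $C_k=\E[\ip U{\phi_k}\eta]$.

\begin{thm}\label{three}{\bf Three levels of causal optimality.}
\begin{itemize}
\item[1)] $B_0$ is the only bounded operator with $R_\Delta=0$ if and only if $H_K$ is dense in $\X$.
\item[2)] With distances measured in $H_\Sigma$,
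\[
L(\infty)=\E\|U\|^2-\sum_k\mathsf{dist}(C_k,H_\Sigma\cap H_K)^2.
\]
Thus $L(\infty)=\E\|U\|^2$ for every noise law if and only if $H_\Sigma\cap H_K$ is dense in $H_\Sigma$. If $H_\Sigma\cap H_K=\{0\}$, then $L(\gamma)=L(0)$ for all $\gamma$.
\item[3)] $V(\infty)=\E\|U\|^2$ for every noise law if and only if $H_\Sigma\subseteq H_K$.
\end{itemize}
\end{thm}

Part 1) is the familiar identification condition. The operator theory behind part 2) is the Lebesgue decomposition of Ando (1976). By Theorem~\ref{inv}, the equality in part 3) says precisely that the causal predictor is minimax over all admissible shifts. In finite dimensions with $\Sigma$ nonsingular, each of the three conditions says that $K$ is nonsingular. Section~\ref{sec:illus} shows that for curves they all differ.

For noise with independent regular scores, the second condition already rules out nonlinear improvements in the limit.

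\begin{prop}\label{scores}
Suppose that the standardized principal component scores of $\eta$ are independent, with absolutely continuous densities of uniformly bounded Fisher information. If $H_\Sigma\cap H_K$ is dense in $H_\Sigma$, then $V(\infty)=\E\|U\|^2$, whatever the dependence between $U$ and $\eta$.
\end{prop}

For analytic stationary processes, the conditions can be read off the spectra.

\begin{prop}\label{stat}
Let $p=1$, and let $\eta$ and $a_X$ be wide-sense stationary with spectral measures $\sigma$ and $\kappa$. Suppose that $\int e^{\delta|\omega|}(\sigma+\kappa)(d\omega)<\infty$ for some $\delta>0$. Then $H_\Sigma\cap H_K$ is dense in $H_\Sigma$ if and only if $\sigma\ll\kappa$. It equals $\{0\}$ if and only if $\sigma\perp\kappa$, and it equals $H_\Sigma$ if and only if $\sigma\le c\kappa$ for some $c$.
\end{prop}

\begin{rema}
Replace \eqref{causalmodel} by the nonlinear system $Y=g_0(X)+U$, $X=\Phi(\eta+\chi)$, where $g_0$ and $\Phi$ are Borel and $\Phi$ is injective. Since $\Phi$ has a Borel left inverse, $f\mapsto(f-g_0)\circ\Phi$ maps the set of predictors onto itself, and $V$ is unchanged. Part 3) of Theorem~\ref{three} and Proposition~\ref{scores} therefore hold for these systems as well.
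\end{rema}

\subsection{Illustration in the population setting}\label{sec:illus}

\emph{The rough shift.} In the system of Section~\ref{sec:ex} we have $\Sigma=2K$, $s=0$ and $J=1$. Hence $L(\gamma)=1-1/(\gamma+2)$ and $V(\gamma)=1-1/\gamma+o(1/\gamma)$. The amplified observed shift, which is worst for every kernel, is continuous and has Bayes risk zero. A sum of $\gamma/2$ independent copies of $\eta$, for even $\gamma$, has Bayes risk $1-2/(\gamma+2)$. Neither of these natural shifts gives the expansion \eqref{expansion}.

\emph{The smooth shift.} Now $H_K=\{h\in H^2:h(0)=h'(0)=0\}$ is a dense proper subspace of $H_\Sigma=\{h\in H^1:h(0)=0\}$. Thus $L(\infty)=1$, and a linear analysis finds the causal predictor optimal. But let
\[
Q_m(x)=\sum_{i=1}^m(x_{i/m}-x_{(i-1)/m})^2,
\]
where point values are one-sided limits of local averages, and hence Borel functions of $x$. By Lemma~\ref{lift}, every shift of strength $\gamma$ is absolutely continuous with $\E\|\chi'\|^2\le\gamma/2$. Also
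\[
|Q_m(X)^{1/2}-Q_m(\eta)^{1/2}|\le Q_m(\chi)^{1/2}\le\|\chi'\|/\sqrt m.
\]
Along dyadic $m$, $Q_m(\eta)$ tends a.s.\ and in $L^2$ to the quadratic variation $1+N_1$. So $B_0X+\lim Q_m(X)-2$ predicts $Y$ without error, and $V(\gamma)=0$ for all $\gamma$. The effect does not require infinite resolution. With $\min(Q_m,r)$ in place of the limit, the square root of the worst risk is at most
\[
\|\min(Q_m(\eta),r)-1-N_1\|_2+(2r\gamma/m)^{1/2}.
\]
This can be made small whenever $1\ll\gamma\ll m$, while $L(\gamma)$ is then close to $1$.

\emph{A seasonal shift.} On $[0,1]$, take the covariance functions $\Sigma(t,t')=e^{-(t-t')^2}$ and $K(t,t')=e^{\cos2\pi(t-t')}$. All Fourier coefficients of $K$ are positive, so $K$ is injective and $B_0$ is identified. But $\sigma$ has a density and $\kappa$ is discrete. Hence $L(\gamma)=L(0)$ for every $\gamma$: kernels achieve any finite degree of robustness at an arbitrarily small cost in observational risk.

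\section{Estimation of the unrestricted worst-risk minimizer}\label{sec:est}

We observe independent samples $Z^{O,1},\dots,Z^{O,n}$ and $Z^{A,1},\dots,Z^{A,n}$, and we fix $\gamma>0$. Let $d=\lceil\log\log n\rceil$. Let $P$ project onto the first $d$ vectors of fixed ON-bases of $\Y$ and $\X$. For a law $\mu$ on $\R^{2d}$, a matrix $M\succeq0$ and a map $f:\R^d\to\R^d$, put
\[
w(f;\mu,M)=\sup\big\{\E|\zeta_Y+\alpha_Y-f(\zeta_X+\alpha_X)|^2:\ \zeta\sim\mu,\ \alpha\text{ independent of }\zeta,\ M_\alpha\preceq M\big\}.
\]
Let $\hat\mu$ be the empirical law of the $PZ^{O,i}$, and let $\hat\Delta$ be the positive part of the matrix
\[
\frac1n\sum_{i=1}^n\big(PZ^{A,i}\otimes PZ^{A,i}-PZ^{O,i}\otimes PZ^{O,i}\big).
\]
Let $\mathcal F_d$ consist of the maps $\beta+g$ on $\R^d$ for which $\beta$ is linear and $\|\beta\|$, $\sup|g|$ and $\operatorname{Lip}g$ are at most $d$. The estimator $\hat f_n$ is a measurable minimizer of $w(\cdot\,;\hat\mu,\gamma\hat\Delta)$ over $\mathcal F_d$, applied to $PX$.

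\begin{thm}\label{consistent}
If $\E\|Z^O\|^{2+\delta}+\E\|Z^A\|^{2+\delta}<\infty$ for some $\delta>0$, then $\Rw_\gamma(\hat f_n)\to V(\gamma)$ in probability.
\end{thm}

The estimator uses neither $\delta$ nor any knowledge of which side of the dichotomy holds. The kernel estimators of Kennerberg and Wit (2025) need only two moments, but their truncation levels depend on the unknown law. The next result shows that one of these two concessions is necessary, even for the weaker goal of matching kernels.

\begin{thm}\label{impossible}
For every sequence of estimators $\tilde f_n$, jointly measurable in the data and the argument, there is a functional SEM with finite second moments, in which a worst-risk minimizing kernel exists, such that $(\Rw_\gamma(\tilde f_n)-L(\gamma))_+$ does not tend to zero in outer probability.
\end{thm}

\section{Conclusion}

One comparison of observed second moments, $\Sigma\preceq cK$, decides whether linear worst-risk minimization is asymptotically optimal for all noise laws. When the target is not shifted directly, the same comparison decides whether the causal predictor is always minimax. If it fails, strong shifts still select an invariant predictor, but this predictor may use features of the curves that no admissible shift can disturb. For the design of interventions on curves, it is therefore not enough to perturb every direction. The perturbation must also be as rough as the noise.

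Three limitations remain. We do not compute $V(\gamma)$ exactly at finite $\gamma$ for a general noise law. Our estimator establishes consistency only, with no claim about rates or computation. And systems with nonlinear feedback from the target to the covariates are not covered.

\appendix
\section{Supplementary material: proofs}

We use two elementary facts. First, if $(Y_1,X_1)$ and $(Y_2,X_2)$ are independent, then the Bayes risk of their sum is at least the sum of their Bayes risks, as one sees by conditioning on $(X_1,X_2)$. Second, a centred Gaussian element $G$ of $\HH$ has Bayes risk $\inf_\beta\tr D_\beta M_GD_\beta^*$, because its regression function is an $L^2$-limit of kernels. For independent $\xi$, $\alpha$ and $G$, these facts give
\begin{equation}\label{super}
b(\alpha+G)\ge b(\alpha)+\inf_\beta\tr D_\beta M_GD_\beta^*.
\end{equation}

\subsection{Proof of Lemma~\ref{lift}}

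The ``if'' part is clear. Conversely, let $(\lambda_j,v_j)$ be the eigenpairs of $SMS^*$ with $\lambda_j>0$. The vectors $u_j=\lambda_j^{-1/2}M^{1/2}S^*v_j$ are orthonormal. Put $t_j=\lambda_j^{-1/2}\ip\alpha{v_j}$. For a finite index set $F$, the second moment of $\sum_{j\in F}t_ju_j$ is bounded by the projection onto the span of these $u_j$. Hence
\[
\E\Big\|\sum_{j\in F}t_jM^{1/2}u_j\Big\|^2\le\sum_{j\in F}\ip{u_j}{Mu_j}.
\]
So $A'=\sum_jt_jM^{1/2}u_j$ converges in $L^2$, and $M_{A'}\preceq M$. Finally, $SA'=\sum_j\ip\alpha{v_j}v_j=\alpha$, since $\alpha$ is a.s.\ orthogonal to the null space of $SMS^*$. \qed

\subsection{Proof of Proposition~\ref{minimax}}

We use the minimax theorem of Fan (1953). If a real function is convex in a variable ranging over a convex set, and concave and continuous in a variable ranging over a compact convex set, then $\inf\max=\max\inf$.

The laws of the shifts in $\C^\gamma$ form a convex set, which is weakly closed by Fatou's lemma. It is also tight. Indeed, let $\{v_j\}$ be an eigenbasis of $\Delta$ with eigenvalues $\lambda_j$, and choose $0<r_j\uparrow\infty$ with $\sum r_j\lambda_j<\infty$. The function $\sum r_j\ip z{v_j}^2$ has compact sublevel sets, and its expectation is at most $\gamma\sum r_j\lambda_j$. The set is therefore weakly compact.

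The risk itself need not be weakly continuous, since second moments can escape to infinity. For a kernel $\beta$ and a bounded Lipschitz map $g$, we use instead
\begin{align*}
F(\beta,g;\alpha)&=R_\alpha(\beta+g)+\tr D_\beta(\gamma\Delta-M_\alpha)D_\beta^*\\
&=\tr D_\beta(\Gamma+\gamma\Delta)D_\beta^*+\E\big[\|g(X^\alpha)\|^2-2\ip{D_\beta(\xi+\alpha)}{g(X^\alpha)}\big].
\end{align*}
The first line shows that $F$ is convex in $(\beta,g)$ and that $F\ge R_\alpha(\beta+g)$. In the second line, integrating out $\xi$ leaves a continuous function of $\alpha$ with linear growth. It is uniformly integrable over $\C^\gamma$, so $F$ is affine and weakly continuous in the law of $\alpha$. By Fan's theorem, there is an $\alpha\in\C^\gamma$ with
\[
\inf_{\beta,g}\Rw_\gamma(\beta+g)\le\inf_{\beta,g}F(\beta,g;\alpha)=b(\alpha)+\inf_\beta\tr D_\beta(\gamma\Delta-M_\alpha)D_\beta^*.
\]
The equality uses the density of bounded Lipschitz maps in $L^2$. Let $G$ be an independent centred Gaussian element with covariance $\gamma\Delta-M_\alpha$. Then $\alpha+G\in\C^\gamma$, and by \eqref{super} the right side is at most $b(\alpha+G)$. Since $\sup_{\C^\gamma}b\le V(\gamma)\le\inf_{\beta,g}\Rw_\gamma(\beta+g)$, the first claim follows. If $\xi$ is Gaussian, a centred Gaussian shift with covariance $\gamma\Delta$ has Bayes risk $L(\gamma)$. \qed

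\subsection{Proof of Theorem~\ref{main}, part 1)}

\textbf{Step 1: Reduce to the problem of hiding $U$.}
Write $z_j(x)=\kappa_j^{-1/2}\ip x{\psi_j}$ and $q_j=\E[z_j(a_X)a_Y]$, so that $B\chi=\sum_jz_j(\chi)q_j$. The variables $z_j(a_X)$ are orthonormal, and so $\sum\|q_j\|^2\le\E\|a_Y\|^2$. If $M_\chi\preceq tK$, then
\[
\E\Big\|\sum_{j\in F}z_j(\chi)q_j\Big\|^2\le t\sum_{j\in F}\|q_j\|^2
\]
for finite $F$. This proves the convergence of \eqref{B}.

The residual $a_Y-Ba_X$ is orthogonal in $L^2$ to all linear functionals of $a_X$. Let $G$ be an independent centred Gaussian element of $\Y$ with the same second moment as this residual. Then $\E\|G\|^2=s$ and $\Delta=M_{(Ba_X,a_X)}+M_{(G,0)}$.

Let $\chi$ be independent of $(\xi,G)$, with $M_\chi\preceq\gamma K$. Passing to the limit from the partial sums of \eqref{B} gives $M_{(B\chi,\chi)}\preceq\gamma M_{(Ba_X,a_X)}$. Hence $\alpha=(B\chi+\sqrt\gamma G,\chi)$ lies in $\C^\gamma$. In its environment,
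\[
X=\eta+\chi,\qquad Y=BX+U+\sqrt\gamma G,
\]
and $BX$ is a function of $X$. Therefore
\begin{equation}\label{lower}
V(\gamma)\ge b(\alpha)=\gamma s+\E\|U\|^2-\|\E[U\mid\eta+\chi]\|_2^2.
\end{equation}
For $\chi=\sqrt\gamma a_X$ we have $M_\alpha=\gamma\Delta$, so this shift is worst for every kernel. As $BX$ is an $L^2$-limit of kernel predictors, minimizing separately in each coordinate of $\Y$ gives
\begin{equation}\label{Lformula}
L(\gamma)=\gamma s+\inf_\beta\E\|U-\beta X\|^2=\gamma s+\E\|U\|^2-\sum_k\|C_k\|_{\Sigma+\gamma K}^2.
\end{equation}
Since $\gamma K\preceq\Sigma+\gamma K\preceq(\gamma+c)K$, the last sum lies between $J/(\gamma+c)$ and $J/\gamma$.

For a centred square-integrable $\Y$-valued function $r$ of $\xi$, put $J(r)=\sum_k\|\E[\ip r{\phi_k}\eta]\|_K^2$. Then $J(\cdot)^{1/2}$ is a seminorm, and domination and the Cauchy--Schwarz inequality give
\begin{equation}\label{Jbound}
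J(r)\le c\sum_k\|\E[\ip r{\phi_k}\eta]\|_\Sigma^2\le c\,\E\|r\|^2.
\end{equation}

\medskip\noindent\textbf{Step 2: Add independent copies of the noise.}
This step is a classical exchangeability argument; see Dembo et al.\ (2001) and Akyol et al.\ (2013), and Blackwell et al.\ (1960) for the idea of a jammer that imitates the signal. Let $\mu$ be the law of $\xi=\xi_0$, and let $\xi_1,\dots,\xi_m$ be independent copies with covariate parts $\eta_i$. The shift $\chi=\eta_1+\dots+\eta_m$ has $M_\chi=m\Sigma\preceq cmK$. For $r$ as above, symmetry gives
\begin{equation}\label{copies}
\|\E[r(\xi)\mid\eta+\chi]\|_2^2=\Big\|\E\Big[\frac1{m+1}\sum_{i=0}^mr(\xi_i)\Bigm|\eta+\chi\Big]\Big\|_2^2\le\frac{\E\|r\|^2}{m+1}.
\end{equation}
Taking $r=U$ and $m=\lfloor\gamma/c\rfloor$ in \eqref{lower} completes the proof of \eqref{finite}.

\medskip\noindent\textbf{Step 3: Give the copies a common random tilt.}
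Let $u$ be a bounded centred function of $\xi$ with values in $\mathsf{span}\{\phi_1,\dots,\phi_d\}\cong\R^d$. Let $\pi$ be an even $C^1$ density on $\R^d$ with finite Fisher information $I(\pi)=\int|\nabla\pi|^2/\pi$. Suppose that $\pi$ is supported in the ball of radius $\rho$ about the origin, where $\rho\|u\|_\infty<1$.

Independently of $\xi_0$, draw $\theta\sim\pi$. Given $\theta$, draw $\xi_1,\dots,\xi_m$ independently from the probability measure $(1+\theta\cdot u)\mu$, and set $\chi=\eta_1+\dots+\eta_m$. Define $C:\R^d\to\X$ by $Ct=\int(t\cdot u)\eta\,d\mu$. Each $\xi_i$ has marginal law $\mu$, and $\E[\eta_i\mid\theta]=C\theta$. So $\chi$ is centred, and
\begin{equation}\label{tiltmoment}
M_\chi=m\Sigma+m(m-1)\,CM_\theta C^*.
\end{equation}

Put $u_i=u(\xi_i)$, $X=\eta_0+\dots+\eta_m$ and $\Lambda_\theta=\prod_{i=0}^m(1+\theta\cdot u_i)$. The density of $(\theta,\xi_0,\dots,\xi_m)$ with respect to $d\theta\,d\mu^{m+1}$ is $\pi(\theta)\Lambda_\theta/(1+\theta\cdot u_0)$. Both $X$ and $\Lambda_\theta$ are symmetric in all $m+1$ points. For bounded Borel $g:\X\to\R$, it follows that
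\begin{align*}
(m+1)\,\E[u_0g(X)]&=\iint g(X)\,\pi(\theta)\Lambda_\theta\sum_{i=0}^m\frac{u_i}{1+\theta\cdot u_i}\,d\theta\,d\mu^{m+1}\\
&=\iint g(X)\,\pi(\theta)\nabla_\theta\Lambda_\theta\,d\theta\,d\mu^{m+1}
=-\iint g(X)\,\Lambda_\theta\nabla\pi(\theta)\,d\theta\,d\mu^{m+1}.
\end{align*}
The last step is the integration by parts familiar from the van Trees inequality (Gill and Levit, 1995). We have obtained the exact identity
\[
\E[u_0\mid X]=-\frac1{m+1}\,\E\big[(1+\theta\cdot u_0)\nabla\log\pi(\theta)\bigm|X\big].
\]
By Jensen's inequality,
\begin{equation}\label{tiltgain}
\|\E[u_0\mid X]\|_2^2\le(1+\rho\|u\|_\infty)^2\,\frac{I(\pi)}{(m+1)^2}.
\end{equation}

\medskip\noindent\textbf{Step 4: Choose the law of the tilt.}
By \eqref{Jbound} we can write $C=K^{1/2}F$ with $\tr F^*F=J(u)$. Fix $\delta>0$. There is an even, compactly supported $C^1$ density on $\R$ with variance one and Fisher information at most $1+\delta$. To obtain it, multiply the normal density by the square of a wide smooth cutoff, normalize and rescale. Let $\Theta$ have $d$ independent coordinates with this density. For large $\gamma$ put
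\[
m=\lceil\gamma^{2/3}\rceil,\qquad v=\gamma-cm,\qquad\theta=\frac{\sqrt v}m(F^*F+\delta I)^{-1/2}\Theta.
\]
Then $\rho=O(\gamma^{-1/6})$, so Step 3 applies. Since $F(F^*F+\delta I)^{-1}F^*\preceq I$, equation \eqref{tiltmoment} gives $M_\chi\preceq(cm+v)K=\gamma K$. Moreover,
\[
I(\pi)\le(1+\delta)\frac{m^2}v\,(J(u)+d\delta).
\]
Insert this in \eqref{tiltgain}, and let $\gamma\to\infty$ and then $\delta\to0$. With the infimum taken over centred $\chi$ with $M_\chi\preceq\gamma K$, we obtain
\begin{equation}\label{bounded}
\limsup_{\gamma\to\infty}\ \gamma\inf_\chi\|\E[u\mid\eta+\chi]\|_2^2\le J(u).
\end{equation}

\medskip\noindent\textbf{Step 5: Pass to a general $U$.}
Fix $t,\delta\in(0,1)$. Write $U=u+r$, with $u$ as in Step 3 and $\|r\|_2\le\delta$. By \eqref{Jbound}, $J(u)^{1/2}\le J^{1/2}+\delta\sqrt c$. Let $\chi_1$ be a shift from \eqref{bounded} at strength $(1-t)\gamma$. Let $\chi_2$ be an independent sum of $\lfloor t\gamma/c\rfloor$ plain copies of $\eta$. Then $\chi=\chi_1+\chi_2$ satisfies $M_\chi\preceq\gamma K$.

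For $i=1,2$, conditioning a function of $\xi$ on $(\eta+\chi_i,\chi_{3-i})$ is the same as conditioning on $\eta+\chi_i$, and this pair determines $\eta+\chi$. Hence
\[
\|\E[U\mid\eta+\chi]\|_2\le\|\E[u\mid\eta+\chi_1]\|_2+\|\E[r\mid\eta+\chi_2]\|_2.
\]
By \eqref{copies} and \eqref{bounded},
\[
\limsup_{\gamma\to\infty}\sqrt\gamma\,\inf_\chi\|\E[U\mid\eta+\chi]\|_2\le\frac{J^{1/2}+\delta\sqrt c}{\sqrt{1-t}}+\delta\sqrt{c/t}.
\]
Let $\delta\to0$ and then $t\to0$. By \eqref{lower}, $V(\gamma)\ge\gamma s+\E\|U\|^2-J/\gamma-o(1/\gamma)$. Together with \eqref{finite}, this proves \eqref{expansion}. \qed

\subsection{Proof of Theorem~\ref{main}, part 2)}

For $k\ge1$, let $O_k$ be the set of laws in $\mathcal N(\Gamma)$ for which some Lipschitz map $\Psi_k:\X\to\HH$ satisfies
\[
\sup_{\alpha\in\C^k}\|\Psi_k(X^\alpha)-\xi\|_2<2^{-k}.
\]
By coupling, the left side is $(1+\operatorname{Lip}\Psi_k)$-Lipschitz in the noise law for the metric $d_W$. So $O_k$ is open. Steps 1--3 show that it is dense.

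\medskip\noindent\textbf{Step 1: Quantize the noise.}
Fix a noise $\xi$ with law in $\mathcal N(\Gamma)$, and fix $\delta\in(0,1)$. Choose a function $\ell$ of $\xi$, taking the values $1,\dots,N$ with positive probabilities, such that $\E\|\xi-\E[\xi\mid\ell]\|^2\le\delta$. Put $z_i=\sqrt{1-\delta}\,\E[\xi\mid\ell=i]$ and $\Gamma'=\Gamma-M_{z_\ell}$. Then
\[
\Gamma'\succeq\delta\Gamma,\qquad\tr\Gamma'\le\delta(1+\tr\Gamma),\qquad\|\xi-z_\ell\|_2\le\sqrt\delta+\delta\|\xi\|_2.
\]

\medskip\noindent\textbf{Step 2: Write the label in a direction that the shifts hardly move.}
Let $\tau>0$. As domination fails, there is a $v\in\X$ with $\ip v{\Sigma v}=1$ and $\ip v{Kv}\le\tau$. Identify $v$ with $(0,v)\in\HH$. Put $\lambda=\ip v{\Gamma'v}^{1/2}\ge\sqrt\delta$ and $h=\Gamma'v/\lambda$. Then $\ip vh=\lambda$, and $\Gamma'-h\otimes h$ is positive and annihilates $v$. Let $G$ be an independent centred Gaussian element with this covariance.

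Let $\rho=\sqrt\delta/(40N)$. We choose $t_1,\dots,t_N\in[1,2]$ successively so that the $2N$ numbers
\begin{equation}\label{points}
\ip v{z_i}+\lambda t_i,\qquad\ip v{z_i}-\lambda/t_i\qquad(1\le i\le N)
\end{equation}
are at least $\rho$ apart. To see that this is possible, note that the two numbers with index $i$ differ by at least $2\lambda$. Each increases in $t_i$ with slope at least $\lambda/4$. The earlier numbers therefore exclude a set of values $t_i$ of measure at most $2N\cdot2\cdot8\rho/\lambda\le4/5$.

Given $\ell=i$, let $T$ equal $t_i$ with probability $1/(1+t_i^2)$, and $-1/t_i$ otherwise. Then $\E[T\mid\ell]=0$ and $\E[T^2\mid\ell]=1$. The new noise
\[
\xi'=z_\ell+Th+G
\]
is centred and has second moment exactly $\Gamma$. Moreover $\|\xi'-z_\ell\|_2^2=\tr\Gamma'$, and $\ip v{\xi'}$ is one of the two numbers in \eqref{points} with index $\ell$.

\medskip\noindent\textbf{Step 3: Decode the label.}
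Let $\varphi:\R\to\HH$ equal $z_i$ at both numbers with index $i$. Interpolate linearly between consecutive numbers, and extend by constants. Then $\operatorname{Lip}\varphi\le2\max_i\|z_i\|/\rho$, a bound that does not depend on $\tau$. For $\alpha\in\C^k$,
\[
\|\varphi(\ip v{\xi'+\alpha})-\xi'\|_2\le(\tr\Gamma')^{1/2}+\sqrt{k\tau}\operatorname{Lip}\varphi.
\]
The argument of $\varphi$ depends only on the covariates. Taking first $\delta$ and then $\tau$ small puts the law of $\xi'$ in $O_k$, arbitrarily close to the law of $\xi$.

\medskip\noindent\textbf{Step 4: Conclude.}
By Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$. For a law in this set, put $\Psi=\lim_k\Psi_k$ where the limit exists, and $\Psi=0$ elsewhere. An admissible $\alpha$ lies in $\C^k$ for all large $k$, so the errors are summable and $\Psi(X^\alpha)=\xi$ a.s.

Write $\Psi=(\Psi_Y,\Psi_X)$. The predictor $x\mapsto\Psi_Y(x)+\beta(x-\Psi_X(x))$ has residual $D_\beta\alpha$, and hence worst risk $\gamma R_\Delta(\beta)$. So $V(\gamma)\le\gamma s$. The reverse inequality follows from \eqref{super} with $\alpha=0$ and $M_G=\gamma\Delta$. Finally, \eqref{KW} gives $L(\gamma)\ge L(0)+\gamma s$. \qed

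\subsection{Proof of Remark~\ref{sharp}}

It suffices to use one coordinate of $\X$ and one of $\Y$. Put $w_k=2^{-k}/9$, and choose strictly increasing numbers $t_k\ge(1+\gamma_k)/w_k$. Let $\eta$ be symmetric, with $\P(|\eta|=3t_k)=w_k/t_k^2$ for $k\ge1$ and the remaining mass at zero. Then $\Sigma=1$. Take $K=1$, $X=\eta+\chi$ and $Y=U=|\eta|-\E|\eta|$. As $\E[U\eta]=0$, we have $L(\gamma)=\E U^2$.

Fix $k$ and drop the index. If $\E\chi^2\le\gamma$, Chebyshev's inequality gives $\P(|X|>t)\le(1+\gamma)/t^2\le w/t$ and $\P(|\chi|<2t)\ge2/3$. Therefore
\[
\E[U1_{|X|>t}]\ge3t\cdot\frac w{t^2}\cdot\frac23-\frac wt=\frac wt.
\]
The predictor $x\mapsto wt(1+\gamma)^{-1}1_{|x|>t}$ thus has risk at most $\E U^2-w^2/(1+\gamma)$. \qed

\subsection{Proof of Theorem~\ref{inv}}

An invariant $f$ has risk $R_O(f)$ under every admissible shift, so $V(\infty)\le R_O(f)$. It remains to assume that $V(\infty)<\infty$ and to construct an invariant predictor with this risk.

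\medskip\noindent\textbf{Step 1: Show that nearly least favourable residuals converge.}
Let $e(\alpha)=Y^\alpha-\E[Y^\alpha\mid X^\alpha]$. Suppose that $\xi,\alpha,\alpha'$ are independent and that $\alpha,\alpha'$ are admissible. Then $\alpha+\alpha'$ is admissible. The residual of $Y^{\alpha+\alpha'}$ given $(X^\alpha,\alpha')$ is $e(\alpha)$, and this pair determines $X^{\alpha+\alpha'}$. By Pythagoras' theorem,
\begin{equation}\label{pyth}
\|e(\alpha+\alpha')-e(\alpha)\|_2^2=b(\alpha+\alpha')-b(\alpha)\le V(\infty)-b(\alpha).
\end{equation}
By Proposition~\ref{minimax}, there are independent admissible shifts $\alpha_k$ with $b(\alpha_k)\ge V(\infty)-k^{-2}$. Comparing both residuals with $e(\alpha_j+\alpha_k)$ gives $\|e(\alpha_j)-e(\alpha_k)\|_2\le1/j+1/k$. Hence $e(\alpha_k)$ converges in $L^2$ to a centred limit $e_\infty$ with $\E\|e_\infty\|^2=V(\infty)$.

The residuals $e(\alpha_k)$ are conditionally independent given $\xi$. So
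\[
\|e(\alpha_k)-\E[e(\alpha_k)\mid\xi]\|_2\le\|e(\alpha_k)-e(\alpha_{k+1})\|_2\to0,
\]
and $e_\infty$ is a.s.\ a function of $\xi$.

\medskip\noindent\textbf{Step 2: Attain this residual in each environment.}
Let $\alpha$ be admissible and independent of all the variables above. By \eqref{pyth}, $e(\alpha+\alpha_k)\to e_\infty$ in $L^2$. Now
\[
Y^\alpha-e(\alpha+\alpha_k)=\E[Y^{\alpha+\alpha_k}\mid X^{\alpha+\alpha_k}]-(\alpha_k)_Y
\]
is a function of $(X^\alpha,\alpha_k)$. Its conditional expectation given $(\xi,\alpha)$ is therefore a function of $X^\alpha$, and converges in $L^2$ to $Y^\alpha-e_\infty$. Hence $Y^\alpha-e_\infty$ is a.s.\ a function of $X^\alpha$. So far, this function may depend on the law of $\alpha$.

\medskip\noindent\textbf{Step 3: Find one predictor for all environments.}
Consider the system with noise $(\xi_Y-e_\infty,\eta)$ and the same shifts. By Step 2, all its Bayes risks vanish. Applying Proposition~\ref{minimax} to it, we obtain predictors $f_k$ with
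\[
\sup_{\alpha\in\C^k}\|Y^\alpha-e_\infty-f_k(X^\alpha)\|_2\le2^{-k}.
\]
Let $f=\lim f_k$ where the limit exists, and $f=0$ elsewhere. Then $Y^\alpha-f(X^\alpha)=e_\infty$ a.s.\ for every admissible $\alpha$, including $\alpha=0$. \qed

\subsection{Proof of Theorem~\ref{three}}

Part 1) follows from $R_\Delta(\beta)=\tr(B_0-\beta)K(B_0-\beta)^*$, which vanishes exactly when $\beta=B_0$ on $H_K$.

For part 2), note that $B_0X$ is an $L^2$-limit of kernel predictors. So \eqref{Lformula} holds with $s=0$, whether or not the shift dominates. By the Cauchy--Schwarz inequality, $\sum_k\|C_k\|_\Sigma^2\le\E\|U\|^2$. In particular $C_k\in H_\Sigma$, and \eqref{aron} becomes
\[
\|C_k\|_{\Sigma+\gamma K}^2=\inf\{\|C_k-h\|_\Sigma^2+\gamma^{-1}\|h\|_K^2:\ h\in H_\Sigma\cap H_K\}.
\]
This decreases to $\mathsf{dist}(C_k,H_\Sigma\cap H_K)^2$, and it equals $\|C_k\|_\Sigma^2$ if the intersection is trivial. Dominated convergence gives the formula for $L(\infty)$. Every $h\in H_\Sigma$ equals $\E[r\eta]$ for some $r$ in the closed span of the linear functionals of $\eta$. Taking $U=r\phi_1$ shows that the density condition is necessary.

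For part 3), suppose first that the shift dominates. Since $\E[\ip{a_X}{\psi_j}a_Y]=\kappa_jB_0\psi_j$, we have $B\eta=B_0\eta$. The two definitions of $U$ agree, $s=0$, and \eqref{finite} gives $V(\infty)=\E\|U\|^2$. If the shift does not dominate, start from any noise law with $\E\|U\|^2>0$. Theorem~\ref{main} provides a law with the same second moments for which $V(\infty)=0$. \qed

\subsection{Proof of Proposition~\ref{scores}}

By Theorem~\ref{inv}, it suffices to show that $g(\eta)$ is a.s.\ constant whenever $B_0+g$ is invariant. Let $\varphi$ be the indicator of $\{g\in E\}$ for a Borel set $E$. A deterministic shift $h\in H_K$ is admissible, since $h\otimes h\preceq\|h\|_K^2K$. Hence
\begin{equation}\label{trans}
\varphi(\eta+h)=\varphi(\eta)\quad\text{a.s.}
\end{equation}

We extend \eqref{trans} to $H_\Sigma$, using the Hellinger estimate of Shepp (1965). Let $I_0$ bound the Fisher informations. Each score density $p$ satisfies $\int(\sqrt{p(x-t)}-\sqrt{p(x)})^2dx\le I_0t^2/4$, and these squared distances are subadditive over products. So, for $h,h'\in H_\Sigma$, the total variation distance between the laws of $\eta+h$ and $\eta+h'$ is at most $\sqrt{I_0}\|h-h'\|_\Sigma/2$.

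Given $h\in H_\Sigma$, take $h_n\in H_\Sigma\cap H_K$ with $\|h_n-h\|_\Sigma\to0$. Choose a continuous $\tilde\varphi:\X\to[0,1]$ with $\E|\varphi-\tilde\varphi|(\eta+h)\le\delta$. The total variation bound and the continuity of $\tilde\varphi$ give $\limsup_n\E|\varphi(\eta+h_n)-\varphi(\eta+h)|\le2\delta$. Thus \eqref{trans} holds for all $h\in H_\Sigma$.

By Fubini's theorem, for almost every $\eta$, equality holds in \eqref{trans} for Lebesgue-almost every $h$ in the span of the first $n$ principal components. Replacing the first $n$ scores by independent normal variables and averaging over them therefore leaves $\varphi(\eta)$ unchanged. So $\varphi(\eta)$ is a.s.\ a function of the remaining scores, for every $n$. Kolmogorov's zero--one law shows that it is constant. \qed

\subsection{Proof of Proposition~\ref{stat}}

The space $H_\Sigma$ consists of the functions $t\mapsto\int e^{it\omega}\varphi(\omega)\sigma(d\omega)$, where $\varphi\in L^2(\sigma)$ and $\varphi(-\omega)=\overline{\varphi(\omega)}$. The same description holds for $H_K$. By the moment assumption these functions are analytic in a strip, so their values on $[T_1,T_2]$ determine the measure $\varphi\sigma$. In particular the representation is isometric, and $\varphi$ represents an element of $H_K$ exactly when $\varphi\sigma$ has a density in $L^2(\kappa)$.

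Write $\sigma=w\kappa+\sigma_0$ with $\sigma_0\perp\kappa$. The condition is that $\varphi=0$ $\sigma_0$-a.e.\ and $\int|\varphi|^2w^2d\kappa<\infty$. Such $\varphi$ are dense if and only if $\sigma_0=0$. They all vanish if and only if $w=0$ $\kappa$-a.e. They exhaust the space if and only if $\sigma_0=0$ and $w$ is essentially bounded. \qed

\subsection{Proof of Theorem~\ref{consistent}}

We may assume that $\delta\le2$.

\medskip\noindent\textbf{Step 1: Establish stability of the worst risk.}
A vector $\alpha$ with $M_\alpha\preceq M$ can be written as $M^{1/2}\omega$ with $M_\omega\preceq I$. Couple it with $M'^{1/2}\omega$, and couple the noise laws optimally. With $\|\cdot\|_F$ the Frobenius norm, this gives
\begin{equation}\label{stab}
|w(f;\mu,M)^{1/2}-w(f;\mu',M')^{1/2}|\le(1+\operatorname{Lip}f)\big(d_W(\mu,\mu')+\|M^{1/2}-M'^{1/2}\|_F\big).
\end{equation}
So the objective is continuous in the data. By Chebyshev's inequality it is also continuous in $(\beta,g)$ under locally uniform convergence, for which the parameter set of $\mathcal F_d$ is compact and metrizable. A measurable minimizer therefore exists.

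\medskip\noindent\textbf{Step 2: Bound the sampling errors.}
For independent centred variables and $1\le q\le2$, one has $\E|\sum S_i|^q\le2\sum\E|S_i|^q$ (von Bahr and Esseen, 1965). Apply this to each matrix entry with $q=1+\delta/2$. Taking the positive part is a projection in Frobenius norm, so $\E\|\hat\Delta-P\Delta P\|_F=O(d^2n^{-\delta/(2+\delta)})$. The inequality $\|M^{1/2}-M'^{1/2}\|_F^2\le\tr|M-M'|$ (Powers and St\o rmer, 1970) then gives $d\,\|\hat\Delta^{1/2}-(P\Delta P)^{1/2}\|_F\to0$ in probability.

Let $\mu_d$ be the law of $P\xi$, and put $r=\log n$. The ball of radius $r$ in $\R^{2d}$ has a $1/r$-net with $N\le(3r^2)^{2d}=n^{o(1)}$ points. Round points of the ball to the net, and all other points to zero. The rounded versions of $\hat\mu$ and $\mu_d$ have expected total variation distance at most $\sqrt{(N+1)/n}$. Hence
\[
\E\,d_W(\hat\mu,\mu_d)^2=O\Big(r^{-2}+\E[\|\xi\|^21_{\|\xi\|>r}]+r^2\sqrt{(N+1)/n}\Big)=O((\log n)^{-\delta}).
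\]
Write $w_d(f)=w(f;\mu_d,\gamma P\Delta P)$. Maps in $\mathcal F_d$ are $2d$-Lipschitz, so \eqref{stab} yields
\[
\varepsilon_n:=\sup_{f\in\mathcal F_d}|w(f;\hat\mu,\gamma\hat\Delta)^{1/2}-w_d(f)^{1/2}|\to0\quad\text{in probability}.
\]

\medskip\noindent\textbf{Step 3: Bound the approximation error.}
Put $\tau_d^2=\tr(I-P)(\Gamma+\gamma\Delta)$, which tends to zero. By Lemma~\ref{lift}, the shifts in the definition of $w_d$ are exactly the projections of those in $\C^\gamma$. In particular $\Rw_\gamma(\hat f_n)\le w_d(\hat f_n)+\tau_d^2$.

Fix $f=\beta+g$ as in Proposition~\ref{minimax}. For large $d$, the map $f_d=P\circ f\circ P$ lies in $\mathcal F_d$, and $w_d(f_d)^{1/2}\le\Rw_\gamma(f)^{1/2}+\tau_d\operatorname{Lip}f$. Therefore
\[
V(\gamma)\le\Rw_\gamma(\hat f_n)\le\big(\Rw_\gamma(f)^{1/2}+\tau_d\operatorname{Lip}f+2\varepsilon_n\big)^2+\tau_d^2.
\]
By Proposition~\ref{minimax}, $\Rw_\gamma(f)$ can be taken arbitrarily close to $V(\gamma)$. \qed

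\subsection{Proof of Theorem~\ref{impossible}}

Let $\{\psi_j\}$ be orthonormal in $\X$, and put $h=\sum_{j\ge1}4^{-j}\psi_j$ and $\kappa_j=2^{2-j}/\gamma$. Let $r$ be a fair random sign. Let the $A_j$ be independent and symmetric, with $|A_j|=(\kappa_j/p_j)^{1/2}$ with probability $p_j$ and $A_j=0$ otherwise. For $1\le k\le\infty$, system $k$ has $\mathcal T=0$ and the shifted environment
\[
Y=r\phi_1,\qquad X=rh+\sum_{j\le k}A_j\psi_j.
\]
For finite $k$, coordinate $k+1$ of $X$ reveals $r$, so a kernel attains $L(\gamma)=0$. For $k=\infty$ we have $L(\gamma)\le1$, and a minimizing kernel exists because $K^{-1}h\in\X$.

Suppose that the claim fails for $\tilde f_n$. We choose the $p_j$ recursively, starting from $p_1=1$. Note that $R_O(f)\ge\frac12\|f(h)-\phi_1\|^2$. Given $p_1,\dots,p_k$, there is thus an $n_k$, larger than its predecessors, such that
\[
E_k=\{\|\tilde f_{n_k}(h)-\phi_1\|\le1/2\}
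\]
has probability at least $3/4$ in system $k$. Put $p_{k+1}=2^{-k-2}/n_k$.

Samples of size $n_k$ from systems $k$ and $\infty$ can be coupled to differ with probability at most $n_k\sum_{j>k}p_j\le1/4$. Hence $\P(E_k)\ge1/2$ in system $\infty$. In that system $\|2h\|_K^2=\gamma/7$, so the deterministic shift $(0,2h)$ lies in $\C^\gamma$. Under this shift, $r=-1$ gives $X=h$ and $Y=-\phi_1$. On $E_k$ we therefore have
\[
\Rw_\gamma(\tilde f_{n_k})\ge\tfrac12(3/2)^2=9/8\ge L(\gamma)+1/8,
\]
which is a contradiction. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Akyol, E., Rose, K. and Ba\c sar, T. (2013). On optimal jamming over an additive noise channel. arXiv:1303.3049.

Ando, T. (1976). Lebesgue-type decomposition of positive operators. \emph{Acta Sci. Math. (Szeged)} 38, 253--260.

Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 337--404.

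von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

Berarducci, A., Lembo, M., Vinciotti, V. and Wit, E. C. (2026). Causal regularization for robust prediction. arXiv:2611.18814.

Blackwell, D., Breiman, L. and Thomasian, A. J. (1960). The capacities of certain channel classes under random coding. \emph{Ann. Math. Statist.} 31, 558--567.

B\"uhlmann, P. (2020). Invariance, causality and robustness. \emph{Statist. Sci.} 35, 404--426.

Christiansen, R., Pfister, N., Jakobsen, M. E., Gnecco, N. and Peters, J. (2022). A causal framework for distribution generalization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 44, 6614--6630.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7, 343--350.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.} 17, 413--415.

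Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Gnecco, N., Peters, J., Engelke, S. and Pfister, N. (2023). Boosted control functions: distribution generalization and invariance in confounded models. arXiv:2310.05805.

Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57, 2371--2385.

Kania, L. and Wit, E. C. (2022). Causal regularization: on the trade-off between in-sample risk and out-of-sample risk guarantees. arXiv:2205.01593.

Kennerberg, P. and Wit, E. C. (2025). Functional structural equation models with out-of-sample guarantees. arXiv:2503.20072.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.} 28, 573--601.

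K\"uhne, L., Schur, F. and Peters, J. (2026). Prediction-intervention games and invariant sets. arXiv:2605.16828.

Peters, J., B\"uhlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. \emph{J. R. Stat. Soc. Ser. B} 78, 947--1012.

Powers, R. T. and St\o rmer, E. (1970). Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16, 1--33.

Rojas-Carulla, M., Sch\"olkopf, B., Turner, R. and Peters, J. (2018). Invariant models for causal transfer learning. \emph{J. Mach. Learn. Res.} 19(36), 1--34.

Rothenh\"ausler, D., B\"uhlmann, P. and Meinshausen, N. (2019). Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. \emph{Ann. Statist.} 47, 1688--1722.

Rothenh\"ausler, D., Meinshausen, N., B\"uhlmann, P. and Peters, J. (2021). Anchor regression: heterogeneous data meet causality. \emph{J. R. Stat. Soc. Ser. B} 83, 215--246.

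Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself. \emph{Ann. Math. Statist.} 36, 1107--1112.

}

\end{document}
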